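# Three Members Suffice: Which Ensembles Beat a Single Model at Every Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ensembles usually have a lower selective risk than their members along the whole risk-coverage curve, but the known guarantee concerns only small coverages. We determine when a guarantee at every coverage is possible, assuming only that the average of infinitely many members is calibrated. The number of classes, the confidence estimator and the distribution of the training noise are arbitrary.

Call an ensemble *safe* if its expected selective risk never exceeds that of a member. Soft voting is not safe at any size $M\ge2$, and no safe ensemble of two members ever improves on one. Three members suffice: we give a safe ensemble whose gain at each coverage equals an explicit ambiguity term. We also show that, under a mild regularity condition, a safe ensemble can act only on samples where its members disagree. Finally, we construct ensembles whose selective risk is non-increasing in $M$ and comes within $O(\sqrt{\ln M/M})$ of soft voting on those samples. This rate is optimal for three or more classes.

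## 1 Introduction

A selective classifier answers a prescribed fraction of its inputs, called the coverage, and is judged by its error rate on the answered inputs. One of the strongest methods is Deep Ensemble [2], which averages the softmax outputs of independently trained networks and answers where this average is most confident.

Ding, Cao and Luo [1] studied why it works. They observed that almost all of its advantage comes from ambiguous samples, on which the members diverge. They also proved that it beats a member for all sufficiently small coverages, under assumptions on the distribution of the members' confidence near 1. They left open whether such a guarantee can hold at every coverage, for other confidence estimators, and under weaker assumptions.

We study these three questions together, without modelling the noise that training introduces. We assume only that the infinite ensemble is calibrated, and ask which *finite* ensembles are then guaranteed to be no worse than a member. Our contributions are as follows.

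- We show that Deep Ensemble has no such guarantee. For each size $M\ge2$, it can be worse than a member at all coverages. It can also be near chance level at a coverage where the member is almost perfect.
- We prove that three members are necessary and sufficient for a safe improvement, at every coverage and for any number of classes. The three-member ensemble accepts any confidence estimator and satisfies an exact error-ambiguity decomposition for the 0/1 selective risk.
- We prove a counterpart of the observation in [1]: safety forces an ensemble to act only on ambiguous samples. We then match soft voting on those samples with ensembles that never get worse as members are added, at an optimal additive cost of order $\sqrt{\ln M/M}$.

## 2 Preliminary

There are $N$ test inputs, indexed by $x$, and $K\ge2$ labels. At each input a selective classifier takes an action $k\in\{0,1,\dots,K\}$, where $0$ means rejection. Fix any coverage $\phi=n/N$ with $1\le n\le N$. A *decision* is an array $a(x,k)\ge0$ with

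$$\sum_{k=0}^K a(x,k)=1\ \text{ for all }x,\qquad \sum_x a(x,0)=N-n .$$

It is *pure* if its entries are 0 or 1. Every decision is a mixture of pure ones, because a vector in $[0,1]^N$ with sum $n$ is a mixture of indicators of $n$-element sets. A decision is therefore realized by a randomized classifier that answers exactly $n$ inputs.

A *prediction* is an $N\times K$ array $\pi$ whose rows are probability vectors. Write

$$\langle a,\pi\rangle=\frac1n\sum_x\sum_{k=1}^K a(x,k)\,\pi(x,k),$$

and extend this notation bilinearly. For a decision and a prediction, the value lies in $[0,1]$.

A *member* is a pair $u=(\pi,a)$ consisting of a prediction and a pure decision. The decision may come from any confidence estimator. We call $u$ an *MCP member* if $a$ maximizes $\langle\cdot,\pi\rangle$, with ties broken in a fixed way. This is the usual rule of answering the $n$ inputs with the largest maximum class probability (MCP).

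Training with a fresh random seed draws a member from a law $P$. This law is itself random, since it depends on the task, the training set and the test inputs. Given $P$, the members $u_i=(\pi_i,a_i)$ are i.i.d. and independent of the test labels $y_x$. Within one member, any dependence across inputs and classes is allowed. All expectations below are conditional on $P$. Define

$$\bar\pi=\mathbb E\,\pi_1,\qquad \eta(x,k)=\Pr(y_x=k\mid P),\qquad R(a)=1-\langle a,\eta\rangle,\qquad R_*=\mathbb E\,R(a_1).$$

Thus $R$ is the selective risk under the 0/1 loss, and $R_*$ is the selective risk of a member. We call $P$ *calibrated* if $\eta=\bar\pi$.

An *ensemble* of size $M$ is any measurable map $A(u_1,\dots,u_M)$ into decisions. It sees the members' outputs on all test inputs, but neither the labels nor $P$. Deep Ensemble is the MCP decision of $\pi_E=\frac1M\sum_i\pi_i$.

## 3 Related Work

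**Analyses of Ensemble Methods.** The closest work is [1]. For the squared loss, the gain of an ensemble equals its ambiguity [3]. For the 0/1 loss, Tumer and Ghosh [4] approximate the effect of small estimation errors near a decision boundary, and Fumera and Roli [5] extend that approximation to the reject option. Theisen et al. [6] prove that majority voting does not hurt at full coverage under a competence condition. Mattei and Garreau [7] prove that averaging improves with the ensemble size for convex losses. For the 0/1 loss, they obtain monotonicity at a fixed input for sufficiently large ensembles, under regularity conditions. Our guarantees hold at every size and every coverage, and our impossibility results cover all ways of combining members.

**Monotone Learning.** Babaioff et al. [8] show that empirical revenue maximization can do worse with two samples than with one. Pestov [9] and Bousquet et al. [10] construct classifiers whose expected error never increases with more labelled data. The construction in [10] uses geometrically growing blocks and loses $O(\sqrt{\log m/m})$ against its base learner. We borrow the block structure. Our ensembles must in addition start at the risk of a given trained model, use no labels, and preserve coverage.

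**Improving Rules in Economics.** Schlag [11] showed that rules which improve expected payoff in every bandit must imitate, and that imitating in proportion to the observed payoff difference is such a rule; see also [12]. Lemma 1 is analogous to the first fact, and our three-member ensemble uses the proportional device. Lemma 4 uses a known reduction from bounded observations to coin tosses [13].

## 4 Two Failures of Deep Ensemble

If $P$ is calibrated, the infinite Deep Ensemble minimizes $R$ at every coverage. Finite Deep Ensembles can nevertheless be worse than a single member.

**Proposition 1.** *Let $M,K\ge2$ and $0<\varepsilon<1/2$. There are calibrated laws on MCP members with each of the following properties.*

*(a) At some coverage, $R_*\le\varepsilon$, while Deep Ensemble has expected selective risk at least $1-1/K-\varepsilon$.*

*(b) At every coverage, Deep Ensemble has expected selective risk strictly above $R_*$.*

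All proofs are in Appendix A. These examples do not satisfy the assumptions of [1], so they do not contradict its theorem. They show that a guarantee which is free of a noise model requires another way of combining members.

## 5 Analysis

### 5.1 Intuition

Suppose two actions are equally good under $\eta$. A tiny change in $P$ can make either one better, while hardly changing how often each is chosen. An ensemble that is never worse than a member must therefore choose between the tied actions with exactly the member's frequencies. This constraint rules out soft voting. With two members, it leaves no room to gain.

A third member helps because it is independent of the disagreement between the first two. Let it tilt each of their disputes by an amount linear in its own predicted advantage. The expected tilt is then proportional to the true advantage, so the expected gain is a square.

### 5.2 Assumptions

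**Assumption 1.** (Calibration Assumption) $\eta=\bar\pi$.

In words, given everything that infinitely many members could reveal, each label is distributed according to their average prediction. This holds if the members are unbiased estimates of the true class probabilities. Babichev and Bach [14] derive such unbiasedness for stationary constant-step SGD in kernel logistic regression.

The assumption also allows the members to share large errors. For example, it holds for exact posterior samples when the task is drawn from the prior, however small the training set is. Some link between predictions and labels is unavoidable, since an ensemble sees no labels.

**Definition 1.** An ensemble $A$ is *safe* if $\mathbb E\,R(A)\le R_*$ for every calibrated $P$.

Our impossibility results remain true when both this definition and their conclusions are restricted to MCP members, because their proofs introduce only MCP members.

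### 5.3 A Safe Ensemble Acts Only on Ambiguous Samples

Given $u_1,\dots,u_M$, let $S(x)$ be the set of actions that the members take at $x$. Call $x$ *definite* if $|S(x)|=1$ and *ambiguous* otherwise. Let

$$F_M=\{\text{decisions } a:\ a(x,k)=0\text{ whenever }k\notin S(x)\}.$$

A decision in $F_M$ copies the members on definite samples and chooses among their actions on ambiguous ones.

Call the members *regular* if $\phi=1$, or if at each input some label is used by no member. This is automatic when $M<K$, as with five networks on CIFAR-10.

**Lemma 1.** *If $A$ is safe and $u_1,\dots,u_M$ are regular, then $A(u_1,\dots,u_M)\in F_M$.*

The natural benchmark is therefore the *restricted soft vote* $b_M$, a pure decision that maximizes $\langle\cdot,\pi_E\rangle$ over $F_M$. It is a close relative of the ensemble on high-ambiguity samples that was tested in [1].

### 5.4 An Error-Ambiguity Decomposition for Three Members

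An *answer* is a pair $e=(x,k)$ with $k\ge1$. Define a three-member ensemble $T$ as follows.

1. Keep every action on which members 1 and 2 agree.
2. If both accept $x$ with different labels, their two answers form a *duel* $(e,e')$.
3. The inputs accepted only by member 1 are as many as those accepted only by member 2. Match the two sets uniformly at random. Each matched pair of answers also forms a duel $(e,e')$.
4. In each duel, give answer $e$ with probability $\frac12\bigl(1+\pi_3(e)-\pi_3(e')\bigr)$, and answer $e'$ otherwise.

Each input belongs to at most one duel, so $T$ answers exactly $n$ inputs. The rule has no parameter to tune.

**Lemma 2. (Decomposition of the Selective Risk)** *With or without Assumption 1,*

$$\mathbb E\,R(T)=R_*-\frac1{2n}\,\mathbb E\sum_{\text{duels }(e,e')}\bigl(\bar\pi(e)-\bar\pi(e')\bigr)\bigl(\eta(e)-\eta(e')\bigr).\tag{1}$$

Under calibration, each summand is a square. More generally, $T$ gains whenever $\bar\pi$ orders the disputed answers correctly on average, in the sense of (1). Miscalibration on definite samples has no effect on the gain.

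### 5.5 Main Result

Both theorems hold for every $N$ and every coverage, under Assumption 1.

**Theorem 1. (Three Members Are Necessary and Sufficient)** *Let $K\ge2$.*

*(a) The ensemble $T$ is safe, and*

$$\mathbb E\,R(T)=R_*-\frac1{2n}\,\mathbb E\sum_{\text{duels }(e,e')}\bigl(\eta(e)-\eta(e')\bigr)^2 .$$

*If this gain is zero for some $P$, then every ensemble of any size $M$ with values in $F_M$ has risk exactly $R_*$ for that $P$.*

*(b) Every safe ensemble $A$ of two members has $\mathbb E\,R(A)=R_*$ for all $P$.*

*(c) For $M\ge2$, no ensemble that is symmetric in its members and returns only pure decisions is safe.*

By (a) and Lemma 1, three members give a strict improvement whenever any safe ensemble of almost surely regular members does. Part (c) explains why we randomize.

**Theorem 2. (Optimal Safe Ensembles)** *There are ensembles $A_M$ of size $M=1,2,\dots$, with $A_1=a_1$, for which the following hold. For $M\ge2$, let $m$ be the largest power of two not exceeding $M/2$.*

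*(a) $\mathbb E\,R(A_{M+1})\le\mathbb E\,R(A_M)$ for all $M$. In particular, every $A_M$ is safe.*

*(b) For $M\ge2$,*

$$\mathbb E\,R(A_M)\le\mathbb E\,R(b_m)+8\sqrt{\ln M/M}.$$

*(c) If $A'$ is any safe ensemble of size at most $M/4$ whose members are almost surely regular, then*

$$\mathbb E\,R(A_M)\le\mathbb E\,R(A')+8\sqrt{\ln M/M}+4/\sqrt{\phi M}.$$

*(d) Conversely, let $K\ge3$ and let $M$ exceed an absolute constant. For every safe ensemble $A$ of size $M$, there is a calibrated law on MCP members with*

$$\mathbb E\,R(A)\ge\mathbb E\,R(b_m)+0.1\sqrt{\ln M/M}.$$

The constants in (b) and (d) do not depend on the number of classes, the size of the test set or the coverage.

## 6 Discussion and Conclusion

We have settled when an ensemble can be guaranteed to beat its members at every coverage under calibration alone. Soft voting does not achieve this, and neither does any use of two members. Three members do. Larger safe ensembles can match soft voting on ambiguous samples up to an additive term of order $\sqrt{\ln M/M}$.

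The results have several limits.

- The guarantees are in expectation over training seeds.
- They concern new ensembles, since the corresponding statement for Deep Ensemble is false.
- The ensembles are built for a target coverage, so their accepted sets at different coverages need not be nested.
- Calibration is an idealization. Identity (1) gives the exact effect of its failure on $T$, but we report no experiments measuring that effect.

Possible directions for future work include finding the optimal safe ensemble that thresholds a single confidence score, and determining how far a safe ensemble can leave $F_M$ when its members are not regular.

## References

[1] Q. Ding, Y. Cao, and P. Luo. Top-ambiguity samples matter: Understanding why deep ensemble works in selective classification. In *NeurIPS*, 2023.

[2] B. Lakshminarayanan, A. Pritzel, and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. In *NeurIPS*, 2017.

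[3] A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. In *NeurIPS*, 1994.

[4] K. Tumer and J. Ghosh. Analysis of decision boundaries in linearly combined neural classifiers. *Pattern Recognition*, 29(2), 1996.

[5] G. Fumera and F. Roli. Analysis of error-reject trade-off in linearly combined multiple classifiers. *Pattern Recognition*, 37(6), 2004.

[6] R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, and M. W. Mahoney. When are ensembles really effective? In *NeurIPS*, 2023.

[7] P.-A. Mattei and D. Garreau. Are ensembles getting better all the time? *Journal of Machine Learning Research*, 26, 2025.

[8] M. Babaioff, Y. A. Gonczarowski, Y. Mansour, and S. Moran. Are two (samples) really better than one? In *ACM Conference on Economics and Computation*, 2018.

[9] V. Pestov. A universally consistent learning rule with a universally monotone error. *Journal of Machine Learning Research*, 23, 2022.

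[10] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. In *COLT*, 2022.

[11] K. H. Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory*, 78(1), 1998.

[12] T. Börgers, A. J. Morales, and R. Sarin. Expedient and monotone learning rules. *Econometrica*, 72(2), 2004.

[13] K. H. Schlag. A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra, 2008.

[14] D. Babichev and F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. In *UAI*, 2018.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

## A Proofs

We use Hoeffding's inequality [15] in the following form. The average of $J$ independent variables in $[-1,1]$ exceeds its mean by $t>0$ or more with probability at most $e^{-Jt^2/2}$. The same bound holds for deviations below the mean.

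Probability vectors written with fewer than $K$ entries are padded with zeros.

### A.1 Proof of Proposition 1

In both examples, set $\eta=\bar\pi$.

**(a)** Take $n=1$, with $N_1$ easy inputs and $N_2$ hard inputs. A member selects one easy input uniformly at random and predicts $(1,0)$ there. On the other easy inputs it predicts $(1-\varepsilon,\varepsilon)$. Independently on each hard input, it gives probability $1-\varepsilon/(2M)$ to a uniformly random label and spreads the rest evenly.

The member answers its selected easy input with label 1, so $R_*\le\varepsilon$.

With probability $1-N_1^{1-M}$, the members do not all select the same easy input. Every easy input then has ensemble confidence at most $1-\varepsilon/M$. With probability $1-(1-K^{1-M})^{N_2}$, they all favour the same label on some hard input, which then has confidence $1-\varepsilon/(2M)$.

When both events occur, Deep Ensemble answers a hard input, where $\eta$ is uniform. Taking $N_1$ and $N_2$ large proves (a).

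**(b)** A member predicts the same row on all inputs. The row is $\bigl(\frac{M+1}{2M},\frac{M-1}{2M}\bigr)$ with probability $1-p$ and $(0,1)$ with probability $p$, where $0<p<1/(M+1)$. Then $\eta(x,1)>1/2$.

At any coverage, the member uses the inferior label 2 with probability $p$. If at least one member predicts $(0,1)$, then $\pi_E(x,1)\le(M^2-1)/(2M^2)<1/2$. Hence Deep Ensemble uses label 2 with probability $1-(1-p)^M>p$. □

### A.2 Proof of Lemma 1

**Step 1.** We find a prediction $\eta^0$ with positive entries such that $F_M$ is exactly the set of maximizers of $\langle\cdot,\eta^0\rangle$.

Let $\delta=1/(2K^2)$ and $\lambda=1/K+\delta$. Suppose $S(x)$ omits some label. Give each label in $S(x)$ probability $\lambda$ if $0\in S(x)$, and $\lambda+\delta$ otherwise. Spread the remaining mass evenly over the omitted labels. This mass is positive because $(K-1)(\lambda+\delta)<1$, and each omitted label receives at most $1/K$.

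If $S(x)$ contains every label, make the row uniform. By regularity this happens only when $\phi=1$, in which case rejection is unavailable.

Assign rejection the value $\eta^0(x,0)=\lambda$. For every decision $a$,

$$n\langle a,\eta^0\rangle+(N-n)\lambda=\sum_x\sum_{k=0}^Ka(x,k)\,\eta^0(x,k).$$

At each $x$, the available actions of largest value are exactly those in $S(x)$. Since $F_M$ contains $a_1$, it is nonempty, and it is therefore the set of maximizers.

**Step 2.** For small $\varepsilon>0$, the array

$$\pi_0=\frac{\eta^0-\varepsilon\sum_{i=1}^M\pi_i}{1-M\varepsilon}$$

is a prediction close to $\eta^0$. There are finitely many pure decisions, so for small enough $\varepsilon$ the MCP decision of $\pi_0$ lies in $F_M$. Let $u_0$ be this MCP member.

Let $P$ give mass $1-M\varepsilon$ to $u_0$ and mass $\varepsilon$ to each $u_i$. Its mean prediction is $\eta^0$. With $\eta=\eta^0$, every member in its support minimizes $R$. A safe ensemble must then also minimize $R$ almost surely. The tuple $(u_1,\dots,u_M)$ has positive probability, so $A(u_1,\dots,u_M)\in F_M$. □

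### A.3 Proof of Lemma 2

Condition on $u_1$, $u_2$ and the matching. Deciding each duel by a fair coin gives the decision $(a_1+a_2)/2$, whose expected risk is $R_*$. Relative to this decision, $T$ moves probability $\frac12(\pi_3(e)-\pi_3(e'))$ from $e'$ to $e$. That lowers the risk by

$$\frac1{2n}\bigl(\pi_3(e)-\pi_3(e')\bigr)\bigl(\eta(e)-\eta(e')\bigr).$$

The prediction $\pi_3$ is independent of the duels and has mean $\bar\pi$. Summing over duels and taking expectations gives (1). □

### A.4 Proof of Theorem 1

**Part (a).** The formula and safety follow from Lemma 2.

Suppose the gain is zero, and let $\mathcal S$ be the set of pure decisions with positive probability under $P$. Then every possible duel between two elements of $\mathcal S$ is a tie under $\eta$. In particular, all labels used at an input $x$ have one common value $\eta_x$.

Call $x$ *contested* if some element of $\mathcal S$ accepts it and another rejects it. For any contested $x$ and $x'$, some pair in $\mathcal S$ disagrees about accepting both. To see this, take a pair that disagrees at $x$. If it agrees at $x'$, take a third decision that differs from both at $x'$. That decision also differs from one of them at $x$.

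For such a pair, every input accepted only by the first decision ties with every input accepted only by the second. Both sets are nonempty, so $\eta_x=\eta_{x'}$. Thus all contested inputs have the same value.

A decision in $F_M$ accepts the always-accepted inputs and spends its remaining coverage on contested ones. Hence $R$ is almost surely constant on $F_M$, with value $R_*$.

For part (b) we need the following lemma.

**Lemma 3.** *Let $L$ be a linear map from $\mathbb R^U$ onto a Euclidean space $H$, where $U$ is finite, and suppose $\ker L$ contains a strictly positive vector. Let $q:\mathbb R^U\times\mathbb R^U\to H$ be symmetric and bilinear. If $q(p,p)\cdot Lp\ge0$ for all strictly positive $p$, then $q$ vanishes on $\ker L\times\ker L$.*

*Proof.* Let $p\in\ker L$ be strictly positive and let $r\in\mathbb R^U$. The hypothesis at $p+tr$ gives $t\,q(p,p)\cdot Lr+O(t^2)\ge0$ for small $t$ of both signs. Since $L$ is onto, $q(p,p)=0$. Such $p$ form a nonempty open subset of $\ker L$, so the quadratic map vanishes on all of $\ker L$. Polarization finishes the proof. □

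**Part (b).** Let $A$ be a safe ensemble of two members. For members $u,v$, put

$$d(u,v)=\tfrac12\bigl(A(u,v)+A(v,u)-a_u-a_v\bigr).$$

Extend $d$ bilinearly, and $u\mapsto\pi_u$ linearly, to formal finite combinations of members. For a finitely supported law $p$, the gain of $A$ is $\langle d(p,p),\pi_p\rangle$. By safety and homogeneity,

$$\langle d(p,p),\pi_p\rangle\ge0\quad\text{for every positive combination }p.\tag{2}$$

By Lemma 1, $d(u,v)=0$ whenever $a_u=a_v$.

Each pure decision $c$ is the unique MCP decision on a nonempty set $O_c$ of predictions that is open in their affine hull. To obtain one, perturb the prediction that is one-hot on the answers of $c$ and uniform elsewhere.

Call two pure decisions *neighbours* in the following cases:

- $n<N$, and one is obtained from the other by replacing one answer with an answer at a rejected input;
- $n=N$, and they differ in one label.

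The neighbour graph is connected. When $n<N$, a label can be changed by moving its answer to a rejected input and back.

**Step 1.** We prove that $d(u,v)=0$ when $a_u=c$ and $a_v=c'$ are neighbours.

Members with decisions in $\{c,c'\}$ are regular, and their set $F_2$ lies in the segment $[c,c']$. By Lemma 1, on such members $d=g\,(c-c')$ for a scalar symmetric form $g$. This form vanishes on pairs with the same decision.

Put $\ell(p)=\langle c-c',\pi_p\rangle$. Choose MCP members $u_0$ from $O_c$ and $v_0$ from $O_{c'}$, so that $\ell(u_0)>0>\ell(v_0)$. By (2), Lemma 3 applies to $g$ and $\ell$ on $U=\{u,v,u_0,v_0\}$.

Let $\alpha=u_0/\ell(u_0)$ and $\beta=v_0/\ell(v_0)$. The combinations $\alpha-\beta$, $u-\ell(u)\alpha$ and $v-\ell(v)\beta$ lie in $\ker\ell$. Using each line below in the following ones,

$$\begin{aligned}
0&=g(\alpha-\beta,\ \alpha-\beta)=-2g(\alpha,\beta),\\
0&=g(u-\ell(u)\alpha,\ \alpha-\beta)=-g(u,\beta),\\
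0&=g(\alpha-\beta,\ v-\ell(v)\beta)=g(\alpha,v),\\
0&=g(u-\ell(u)\alpha,\ v-\ell(v)\beta)=g(u,v).
\end{aligned}$$

**Step 2.** We extend the conclusion to all pairs.

Let $H$ be the space of $N\times K$ arrays with zero row sums. Let $\pi^\circ$ be the uniform prediction, and put $Lu=\pi_u-\pi^\circ\in H$. Define $q(u,v)\in H$ by $q(u,v)\cdot h=\langle d(u,v),h\rangle$ for all $h\in H$.

Every decision has $\langle a,\pi^\circ\rangle=1/K$, so $\langle d(u,v),\pi^\circ\rangle=0$. Therefore (2) reads $q(p,p)\cdot Lp\ge0$.

Any finite set of members can be enlarged so that Lemma 3 applies: add MCP members with predictions $\pi^\circ\pm\varepsilon h_j$, for a basis $(h_j)$ of $H$. Consequently,

$$q(r,r')=0\quad\text{for all finite combinations with }Lr=Lr'=0.\tag{3}$$

Write $c\sim c'$ if $q(u,v)=0$ whenever $a_u=c$ and $a_v=c'$. This relation is reflexive and symmetric, and it holds for neighbours by Step 1.

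It is also transitive. Suppose $c\sim c''$ and $c''\sim c'$, and let $a_u=c$ and $a_v=c'$. The set $O_{c''}-\pi^\circ$ is open in $H$, so it spans $H$. Hence there are combinations $s,s'$ of MCP members with decision $c''$ such that $Ls=Lu$ and $Ls'=Lv$. By (3),

$$0=q(u-s,\ v-s')=q(u,v).$$

Since the neighbour graph is connected, $q\equiv0$. For every $P$, the gain of $A$ is therefore

$$\mathbb E\,\langle d(u_1,u_2),\eta\rangle=\mathbb E\,q(u_1,u_2)\cdot(\eta-\pi^\circ)=0 .$$

**Part (c).** Take neighbours $c,c'$ and members $u_0,v_0$ as in Step 1. The value $\ell(u_0)$ can be varied over an interval, so we may assume that

$$p_0=\frac{-\ell(v_0)}{\ell(u_0)-\ell(v_0)}\in(0,1)$$

is transcendental.

Suppose $A$ is safe, symmetric and pure. By Lemma 1, it returns $c$ or $c'$ on $\{u_0,v_0\}^M$. Let $g_j=1$ if it returns $c$ when exactly $j$ members equal $u_0$, and let $g_j=0$ otherwise. If $P$ gives mass $p$ to $u_0$ and $1-p$ to $v_0$, the gain of $A$ is

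$$h(p)\bigl(p\,\ell(u_0)+(1-p)\,\ell(v_0)\bigr),\qquad h(p)=\sum_{j=0}^M\binom Mjg_j\,p^j(1-p)^{M-j}-p .$$

The second factor changes sign at $p_0$, so safety forces $h(p_0)=0$. The polynomial $h$ has integer coefficients, so $h\equiv0$. But $h'(0)=M(g_1-g_0)-1\neq0$ for $M\ge2$, a contradiction. □

### A.5 Proof of Theorem 2

**Lemma 4.** *For $w\in(0,1)$ and $J\ge1$, there is a function $W:[-1,1]^J\to[0,1]$ with the following property. If $Z_1,\dots,Z_J$ are i.i.d. in $[-1,1]$ with mean $\Delta$, then $W=W(Z_1,\dots,Z_J)$ satisfies*

$$(\mathbb EW-w)\,\Delta\ge0,\qquad(1-\mathbb EW)\,\Delta\le\frac{\sqrt{2\ln(1/w)}+1}{\sqrt J}.$$

*Proof.* Given the $Z_j$, draw independent signs $B_j\in\{-1,1\}$ with conditional means $Z_j$. Unconditionally, these are i.i.d. signs with mean $\Delta$. Let $\bar B$ be their average.

Choose $s$ and $\gamma\in[0,1]$ so that $\psi=\mathbf 1_{\bar B>s}+\gamma\,\mathbf 1_{\bar B=s}$ has mean $w$ when $\Delta=0$. Set $W=\mathbb E[\psi\mid Z_1,\dots,Z_J]$. Then $\mathbb EW$ is a non-decreasing function of $\Delta$ and equals $w$ at $0$. This gives the first inequality.

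When $\Delta=0$ we have $\Pr(\bar B\ge s)\ge w$, so Hoeffding's inequality gives $s\le\tau:=\sqrt{2\ln(1/w)/J}$. The second inequality is clear if $\Delta\le\tau$. If $\Delta=\tau+t$ with $t>0$, then

$$1-\mathbb EW\le\Pr(\bar B\le\tau)\le e^{-Jt^2/2}.$$

Hence $(1-\mathbb EW)\Delta\le\tau+te^{-Jt^2/2}\le\tau+J^{-1/2}$. □

**Step 1. Construction.** Let $\bar a_m=\frac1m\sum_{i\le m}a_i$. We define $A_m$ for powers of two, maintaining the invariant

$$A_m\ge\bar a_m/m\quad\text{entrywise, including the rejection entries.}\tag{4}$$

It holds for $A_1=a_1$. Given $A_m$, put $\theta=1/(2m)$ and $w=1/(2m^2)$.

Every action used by $b_m$ is used by one of the first $m$ members, so $\bar a_m\ge b_m/m$. With (4), this gives

$$A_m-\theta\bar a_m\ge\bar a_m/(2m)\ge w\,b_m .$$

We can therefore write

$$A_m=\theta\,\bar a_m+(1-\theta)\bigl(w\,b_m+(1-w)\,c\bigr)\tag{5}$$

with $c\ge0$. The array $c$ satisfies the linear constraints of a decision because the other three arrays do. So $c$ is a decision, and it depends only on the first $m$ members.

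Apply Lemma 4 with $J=m$ to $Z_j=\langle b_m-c,\pi_{m+j}\rangle\in[-1,1]$, and define

$$A_{2m}=\theta\,\bar a_{2m}+(1-\theta)\bigl(W\,b_m+(1-W)\,c\bigr).\tag{6}$$

This is a decision and satisfies (4). For general $M$, use the largest power of two not exceeding $M$ and ignore the remaining members.

**Step 2. Parts (a) and (b).** Conditional on the first $m$ members, the $Z_j$ are i.i.d. By Assumption 1, their mean is

$$\Delta=\langle b_m-c,\eta\rangle=R(c)-R(b_m).$$

Since $\mathbb E\,R(\bar a_m)=\mathbb E\,R(\bar a_{2m})=R_*$, equations (5) and (6) and Lemma 4 give

$$\mathbb E\,R(A_m)-\mathbb E\,R(A_{2m})=(1-\theta)\,\mathbb E\bigl[(W-w)\Delta\bigr]\ge0 .$$

This proves (a).

Next, $0\le R\le1$ gives $R(A_{2m})\le\theta+R(b_m)+(1-W)\Delta$. For the $m$ in the theorem, $A_M=A_{2m}$ and $M/4<m\le M/2$. By Lemma 4,

$$\mathbb E\,R(A_M)-\mathbb E\,R(b_m)\le\frac1{2m}+\frac{\sqrt{2\ln(2m^2)}+1}{\sqrt m}\le\frac{3+4\sqrt{\ln M}}{\sqrt M}\le8\sqrt{\frac{\ln M}M}.$$

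This proves (b).

**Step 3. Part (c).** Let $\pi_E$ be the average of the first $m$ predictions, and put $D_x=\|\pi_E(x,\cdot)-\eta(x,\cdot)\|_2$. Probability vectors have norm at most 1, so $\mathbb ED_x^2\le1/m$. By the Cauchy–Schwarz inequality, every decision $a$ satisfies

$$|\langle a,\pi_E-\eta\rangle|\le\frac1n\sum_x\bigl(1-a(x,0)\bigr)D_x\le\Bigl(\frac1n\sum_xD_x^2\Bigr)^{1/2}=:D .$$

Moreover, $\mathbb ED\le1/\sqrt{\phi m}$.

Run $A'$ on the first members. Its size is less than $m$, so Lemma 1 gives $A'\in F_m$ almost surely. Hence $\langle b_m,\pi_E\rangle\ge\langle A',\pi_E\rangle$, and so $R(b_m)\le R(A')+2D$. Combining this with (b) and $m>M/4$ proves (c).

**Step 4. Part (d).** Let $p=M^{-1/2}$, with $M$ large enough that $p\le1/30$. For $|t|\le1/15$, put

$$q_t=\tfrac52\bigl(\tfrac13+t-p\bigr),\qquad r_t=1-p-q_t .$$

Under the law $P_t$, an MCP member predicts the same row on all inputs, drawn as follows.

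| Row | $(1,0,0)$ | $(0.4,0.6,0)$ | $(0.4,0,0.6)$ | $(0,1,0)$ | $(0,0,1)$ |
|---|---|---|---|---|---|
| Probability | $p$ | $q_t/2$ | $q_t/2$ | $r_t/2$ | $r_t/2$ |

Every row of $\eta$ equals $\bigl(\frac13+t,\ \frac13-\frac t2,\ \frac13-\frac t2\bigr)$. Let $G(a)=\frac1n\sum_xa(x,1)\in[0,1]$. Then

$$\langle a,\eta\rangle\le\tfrac13-\tfrac t2+\tfrac32\,t\,G(a),\tag{7}$$

with equality if $a$ uses only the first three labels. Equality therefore holds for a member and for $b_m$. A member has $\mathbb E\,G(a_1)=p$.

For $t<0$, safety and (7) give $\mathbb E_t\,G(A)\le p$. By continuity in $t$, we get $\mathbb E_0\,G(A)\le p$.

Now take $t=\sqrt{\ln M/(200M)}$. Since $q_0\ge3/4$ and $r_0\ge1/6$,

$$\chi^2(P_t\,\|\,P_0)=\tfrac{25}4\,t^2\Bigl(\frac1{q_0}+\frac1{r_0}\Bigr)\le50\,t^2 .$$

The likelihood ratio of $M$ members thus has second moment at most $e^{50Mt^2}=M^{1/4}$ under $P_0$. By the Cauchy–Schwarz inequality and $G^2\le G$,

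$$\mathbb E_t\,G(A)\le\bigl(p\,M^{1/4}\bigr)^{1/2}=M^{-1/8}.$$

On the other hand, $G(b_m)=1$ whenever one of its $m$ members uses label 1 and label 1 is strictly largest in $\pi_E$. By Hoeffding's inequality, this fails with probability at most

$$(1-p)^m+2e^{-9mt^2/8},$$

which tends to zero because $m>M/4$. Applying (7) once more,

$$\mathbb E_t\,R(A)-\mathbb E_t\,R(b_m)\ge\tfrac32\,t\,(1-o(1)).$$

The $o(1)$ term depends only on $M$, and $\frac32/\sqrt{200}>0.1$. This proves (d). □
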